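\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Gi}{G_{\mathrm{in}}}
\newcommand{\Go}{G_{\mathrm{out}}}
\newcommand{\Rd}{R_Q^{\mathrm{des}}}
\newcommand{\Ic}{I_{\mathrm c}}

\title{Spatially Coupled MacKay--Neal/Hsu--Anastasopoulos Codes of Large Fixed
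Degree Achieve the Coherent Information of Qubit Channels by Seeded BP with
Quantum Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze belief propagation (BP) with quantum messages on the spatially coupled
MacKay--Neal/Hsu--Anastasopoulos (MN/HA) representation of
Calderbank--Shor--Steane codes. Kasai showed that seeded density evolution for
this representation reaches the hashing bound of the quantum erasure channel. At
large fixed degrees we remove the restriction to erasures. For every triple
$2\le j_Z<j_X<k$ with $k\ge10^4$, the two constituents have entropy thresholds
$j_Z/k$ and $1-j_X/k$, in the limit of wide coupling and long chains, on all
symmetric binary-input channels with finite-dimensional quantum outputs. These are
the Holevo limits, and the outputs need not commute. The proof is analytic and
uses a self-dual list of inequalities for entropy, fidelity and trace distance.
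We then construct finite codes. For odd $k>10^4$, one degree triple, with
puncturing, shortening and input shaping, achieves every rate below the one-letter
coherent information $\Ic$ of any qubit-input channel with $\Ic>2/k$. An auxiliary
code carries the seed on an arbitrarily small fraction of the $n$ channel uses.
The infidelity is $O(n^{-2})$, and encoding and decoding take $O(n\log^3n)$ gates,
with constants depending on $k$, the channel and the rate. In particular, fixed
degrees suffice for the quantum capacity of each amplitude damping channel. The
degrees $k\le60$ of the erasure theorem are not covered.
\end{abstract}

\section{Introduction}

A Calderbank--Shor--Steane (CSS) code protects amplitude and phase information by
two classical linear codes \cite{CS,Steane}. MacKay--Neal (MN) and
Hsu--Anastasopoulos (HA) codes are dual classical families whose Tanner graphs
have bounded degree and contain punctured variables \cite{MN,HA}. Kasai nested
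them to obtain CSS codes \cite{KasaiGV}. Spatial coupling raises the
belief-propagation (BP) threshold of a sparse graph to a threshold determined by a
potential function. This is known for erasures \cite{KRU11,Yedla} and for
classical binary memoryless symmetric (BMS) channels \cite{KRU13,Kumar}.

Our starting point is \cite{Kasai}. For degrees $2\le j_Z<j_X<k\le60$, it proves
that ideally seeded density evolution (DE) for the coupled MN/HA CSS ensemble
converges at erasure probabilities below $\min\{j_Z/k,1-j_X/k\}$. Its method is to
certify positivity of the MN potential at all channel parameters and to transfer
this to the HA side by duality. Erasure positivity has since been proved at all
degrees \cite{KasaiMD}. Coupled $(\ell,3,3)$ MN codes with $\ell\ge4$ achieve
capacity on BMS channels, whereas $(\ell,2,2)$ codes with $\ell=3,4,5$ fail to do
so \cite{KasaiBMS}. Thus an erasure theorem need not extend even to other
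classical channels. For Pauli noise, CSS codes of bounded graphical complexity
have been analyzed under separate maximum-likelihood decoding \cite{MAP}. The
decoding problems in all these works are classical.

For a general quantum channel the two constituents face channels with quantum
outputs \cite{Devetak,RB}. Renes introduced BP with quantum messages (BPQM) for
pure-state outputs \cite{Renes17}, and it is optimal on trees \cite{PR}. A variant
for mixed outputs appears in \cite{BMP}, and vanishing block error for random
low-density parity-check codes under quantum message passing is proved in
\cite{MPRP}. Polar codes with BPQM achieve the quantum capacity of a class of
degradable channels whose constituent outputs commute or are heralded mixtures of
pure states \cite{MPPR}. We know of no earlier threshold-saturation theorem for
noncommuting outputs, and of no proof that message passing on a fixed-degree graph
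reaches their Holevo limit. The potential method for BMS channels uses compactness
of the message space and a moment expansion that is multiplicative at check nodes
\cite{Kumar}. Neither tool is available for general quantum messages.

We prove threshold saturation for quantum messages at all degrees
(Theorem~\ref{thm:sat}). For $k\ge10^4$ we show that the thresholds of
\cite{Kasai} hold on every symmetric binary-input channel, with conditional
entropy in place of erasure probability, and that they cannot be improved
(Theorem~\ref{thm:de}). We then obtain unassisted finite codes at all rates below
the one-letter coherent information of a qubit-input channel, provided that it
exceeds $2/k$ (Theorem~\ref{thm:main}). The seed is sent through an auxiliary
code. If the chosen input is not maximally mixed, the code states are reweighted
CSS states and need not be stabilizer states.

At a fixed gap to capacity, fast circuits can also be obtained by concatenation
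with a long inner code designed for the channel. The contribution here is that BP
suffices, on a graph whose degrees do not depend on the gap. Our decoder uses
collective measurements on trees of bounded but very large size, so its constants
are not practical.

\section{Sparse CSS Models for Qubit Channels}

All Hilbert spaces are finite-dimensional. Entropies are in bits, $S$ is the von
Neumann entropy, and $h$ is the binary entropy. We first recall the ensemble of
\cite[Definition 4]{Kasai}, with a common row degree and without conditioning on
simplicity.

\begin{definition}[Coupled nested ensemble]\label{def:ens}
Fix $2\le j_Z<j_X<k$ and $1\le w<L$. Let $kw$ divide $M$, and put $N=LM$. In each
section $i\in\mathbb Z/L\mathbb Z$, a coupled $(j,k)$ matrix has $M$ columns with
$j$ sockets each and $jM/k$ rows with $k$ sockets each. The column sockets and the
row sockets of a section are each split uniformly into $w$ equal groups. For each
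offset $0\le s<w$, column group $s$ of section $i$ is matched uniformly to row
group $s$ of section $i+s$. Entries are edge multiplicities modulo two. Draw
$A_Z,A_\Delta,B$ independently with $j=j_Z,\ j_X-j_Z,\ k$, and let $A_X$ be the
stack of $A_Z$ and $A_\Delta$.
\end{definition}

The CSS pair is $C_X^\perp=B(\Ker A_X)\subseteq C_Z=B(\Ker A_Z)$, of design rate
$\Rd=(j_X-j_Z)/k$. The next definition gives the objects that replace erasure
probabilities.

\begin{definition}[Messages]
A \emph{message} is a pair $x=(x_0,x_1)$ of density operators exchanged by a
unitary involution. It describes the channel $b\mapsto x_b$. Put
\[
 I(x)=S\Bigl(\frac{x_0+x_1}2\Bigr)-S(x_0),\qquad H(x)=1-I(x),
\]
\[
 F(x)=\|\sqrt{x_0}\sqrt{x_1}\|_1,\qquad T(x)=\tfrac12\|x_0-x_1\|_1 .
\]
Write $x\preceq y$ if one quantum channel maps $x_b$ to $y_b$ for both $b$, and
identify $x$ with $y$ if also $y\preceq x$. The perfect message $\zero$ has
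orthogonal states, and the useless message $\one$ has equal states. A convex
combination of messages is their weighted direct sum.
\end{definition}

The four functionals take values in $[0,1]$ and are affine under convex
combinations. By data processing, $H,F$ are nondecreasing in $\preceq$ and $I,T$
are nonincreasing. The Helstrom measurement guesses a uniform input with error
probability $(1-T)/2$.

A state $\rho$ of a qubit $\mathsf A$ and a system $\mathsf B$ defines an
amplitude message and a phase message, as in \cite{RB}:
\begin{equation}
 c_Z(\rho)_b=\sum_{z\in\{0,1\}}\ket{z+b}\bra{z+b}\otimes
        \bra z\rho\ket z_{\mathsf A},\qquad
 c_X(\rho)_b=Z_{\mathsf A}^b\,\rho\,Z_{\mathsf A}^b .
 \label{eq:cs}
\end{equation}
If $\bar\rho$ is $\rho$ with $\mathsf A$ dephased, then
$H(c_Z)=S(\bar\rho)-S(\rho_{\mathsf B})$ and $H(c_X)=1-S(\bar\rho)+S(\rho)$. Hence
\begin{equation}
 H(c_Z(\rho))+H(c_X(\rho))=1-\Ic,\qquad \Ic=S(\rho_{\mathsf B})-S(\rho).
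 \label{eq:sum}
\end{equation}
For a qubit-input channel and an input state, $\rho$ is obtained by purifying the
input with $\mathsf A$ and applying the channel. Then $\Ic$ is the one-letter
coherent information. For quantum erasures and the maximally mixed input, both
messages equal $(1-\epsilon)\zero+\epsilon\one$.

\begin{definition}[Row states, seeds and decoding problems]\label{def:rows}
Fix $\rho$ and probabilities $\lambda+\lambda_0+\lambda_+=1$. The rows of
$A_\Delta$ are \emph{output rows}. The other rows are \emph{input rows}, and input
row $i$ carries a state $\rho_i$. Rows of $A_Z$ carry $\ket0$. Rows of $B$
independently carry $\rho,\ket0,\ket+$ with probabilities
$\lambda,\lambda_0,\lambda_+$. For $\ket0$ and $\ket+$ the system $\mathsf B$ is
trivial. To \emph{seed a row} is to make it an input row carrying a Bell pair. To
\emph{seed a column} is to append an input row that carries a Bell pair and has a
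single one, in that column.

Let $\Gi,\Go$ be the resulting matrices of input and output rows. In the
\emph{Z-side problem}, a uniform $\bm u\in\mathbb F_2^N$ is to be found from
$\bigotimes_i c_Z(\rho_i)_{(\Gi\bm u)_i}$. In the \emph{X-side problem}, a uniform
pair $(\bm\xi,\bm\zeta)$ is to be found from
$\bm s=\Gi^T\bm\xi+\Go^T\bm\zeta$ and $\bigotimes_i c_X(\rho_i)_{\xi_i}$.
\end{definition}

\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Row & $\ket0$ & $\ket+$ & Bell pair & output\\
\midrule
Z-side and X-side messages & $(\zero,\one)$ & $(\one,\zero)$ &
 $(\zero,\zero)$ & $(\one,\one)$\\
\bottomrule
\end{tabular}
\end{center}

Rows of $B$ carrying $\ket0$ or $\ket+$ implement puncturing and shortening, and
cost no channel use. Seeding reveals a variable on one side and loses no
information on the other. Averaged over its state, a row of $B$ has the messages
\begin{equation}
 \bar c_Z=\lambda c_Z(\rho)+\lambda_0\zero+\lambda_+\one,\qquad
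 \bar c_X=\lambda c_X(\rho)+\lambda_0\one+\lambda_+\zero .
 \label{eq:avg}
\end{equation}

\section{Density Evolution with Quantum Messages}

A node of a tree can forward all the systems it receives without measuring them.
The resulting variable-node and check-node operations are those of
\cite{WG,Renes17}:
\[
 (x\vn y)_b=x_b\otimes y_b,\qquad
 (x\cn y)_b=\tfrac12\sum_{a+a'=b}x_a\otimes y_{a'} .
\]
Both are commutative, associative, monotone and affine in each argument. Their
units are $\one$ and $\zero$, respectively.

Fix a channel message $c$. The Z-side constituent has $j=j_Z$ and the maps
\begin{equation}
\begin{aligned}
 g(a,b)&=\bigl(a^{\cn(k-1)},\ c\cn b^{\cn(k-1)}\bigr),\\
 f(\hat a,\hat b)&=\bigl(\hat a^{\vn(j-1)}\vn\hat b^{\vn k},\
                         \hat a^{\vn j}\vn\hat b^{\vn(k-1)}\bigr).
\end{aligned}\label{eq:ha}
\end{equation}
The X-side constituent has $j=j_X$ and the maps
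\begin{equation}
\begin{aligned}
 g(d,e)&=\bigl(d^{\cn(j-1)}\cn e^{\cn k},\ d^{\cn j}\cn e^{\cn(k-1)}\bigr),\\
 f(\hat d,\hat e)&=\bigl(\hat d^{\vn(k-1)},\ c\vn\hat e^{\vn(k-1)}\bigr).
\end{aligned}\label{eq:mn}
\end{equation}
On erasure messages these are the recursions of \cite{Kasai}. The symbols
$\bm x,\bm y$ denote pairs of messages, ordered componentwise.

\begin{definition}[Seeded coupled DE]\label{def:de}
Let $\mathcal S=\{1-w,\dots,0\}\subset\mathbb Z/L\mathbb Z$. For $i\in\mathcal S$
keep $\bm x_i^\ell=(\zero,\zero)$ at all times $\ell$. Elsewhere start from
$\bm x_i^0=(\one,\one)$. Put
\[
 \bar{\bm x}_i^\ell=\frac1w\sum_{s=0}^{w-1}\bm x_{i-s}^\ell,\qquad
 \bm y_i^\ell=g(\bar{\bm x}_i^\ell),\qquad
 \bar{\bm y}_i^\ell=\frac1w\sum_{s=0}^{w-1}\bm y_{i+s}^\ell,
\]
and $\bm x_i^{\ell+1}=f(\bar{\bm y}_i^\ell)$ for $i\notin\mathcal S$. The
recursion \emph{succeeds} if $F$ tends to zero on both components of every
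$\bm x_i^\ell$ as $\ell\to\infty$.
\end{definition}

The recursion describes the following \emph{nominal problems}. Variables are
independent uniform bits, and each node is observed through a message applied to
its bit or parity. On the Z side the variables are the columns, observed through
$\one$, and the checks are the rows of $A_Z$ and $B$, observed through $\zero$ and
$c$. On the X side the variables are the rows of $A_X$ and $B$, observed through
$\one$ and $c$, and the checks are the columns, observed through $\zero$. On both
sides the variables in $\mathcal S$ are revealed. X-side section indices are
reflected, since transposition reverses offsets.

Suppose that a computation tree has independent uniform offsets. By induction on
$\ell$, the offsets and observations in the first $2\ell$ levels below a variable
of section $i$ form the component of $\bm x_i^\ell$ belonging to its parent edge.
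Here only seeds are observed on the last level. The next lemma compares this tree
with the finite graph.

\begin{lemma}[Tree approximation]\label{lem:tree}
Fix the degrees, $L$ and $w$, and let $D=O(\log\log M)$. In the Tanner graph of
the stack of $A_X$ and $B$, the ball of radius $D$ around a given node fails to be
a tree with probability at most $(\log M)^{O(1)}/M$. For large $M$, the
probability that it is a tree with prescribed offsets is at most twice the
probability of those offsets under independent uniform sampling.
\end{lemma}

\begin{proof}
Expose the ball one edge at a time. There are at most $s=(\log M)^{O(1)}$ steps,
and each section has at least $M$ sockets of each kind. Given the past, the next
socket has a prescribed offset with probability at most $w^{-1}M/(M-s)$. Its
partner is uniform among the unexposed sockets of the relevant kind and section,
of which at most $2k(s+1)$ belong to nodes already met. A union bound gives the
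first claim, and $(M/(M-s))^s\to1$ gives the second.
\end{proof}

\section{Message Inequalities}

The potential analysis uses the ordered algebra above and the following relations.
All but the last are standard; see \cite{FvdG,WG,HR}.

\begin{lemma}[A self-dual list]\label{lem:list}
All messages satisfy
\begin{gather}
 H(x\vn y)+H(x\cn y)=H(x)+H(y),\label{eq:cons}\\
 F(x\vn y)=F(x)F(y),\qquad T(x\cn y)=T(x)T(y),\label{eq:mult}\\
 F(x\cn y)\le F(x)+F(y),\qquad T(x\vn y)\le T(x)+T(y),\label{eq:sub}\\
 F+T\ge1,\qquad H\le h\Bigl(\frac{1-T}2\Bigr),\qquad
 I\le h\Bigl(\frac{1-F}2\Bigr),\label{eq:fano}\\
 0\le H(x)-H(x\vn y)=I(y)-I(x\cn y)
 \le h\Bigl(\frac{1-T(x)}2\Bigr)\,h\Bigl(\frac{1-F(y)}2\Bigr).\label{eq:prod}
\end{gather}
In particular, $F=0$ implies $H=0$, and $T=0$ implies $F=1$ and $I=0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:cons} is the chain rule for two independent bits and their
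sum. Fidelity is multiplicative, and the two states of $x\cn y$ differ by
$\frac12(x_0-x_1)\otimes(y_0-y_1)$. This gives \eqref{eq:mult}.

The second part of \eqref{eq:sub} is the triangle inequality. For the first,
measure $x$ and $y$ separately by measurements attaining their fidelities
\cite{FvdG}. If a pair of outcomes has probabilities $p_b$ and $q_b$ on input
$b$, then
\[
 \tfrac12\sqrt{(p_0q_0+p_1q_1)(p_0q_1+p_1q_0)}
 \le\sqrt{p_0p_1}\,\frac{q_0+q_1}2+\sqrt{q_0q_1}\,\frac{p_0+p_1}2 .
\]
Sum over outcomes and use data processing.

The bound $F+T\ge1$ is in \cite{FvdG}. The Helstrom measurement, with ties broken
at random, degrades $x$ to a binary symmetric channel of crossover probability
$(1-T(x))/2$. By Uhlmann's theorem, $x$ is a degradation of two pure states of
overlap $F(x)$, whose information is $h((1-F(x))/2)$. This proves
\eqref{eq:fano}.

Only the upper bound in \eqref{eq:prod} remains. Write
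$y_b=\mu+(-1)^b\sigma$. For $0\le\tau\le1$, let $J(\tau)$ be the information of
the message $\mu\pm\tau\sigma$. It equals the relative entropy of
$\mu+\tau\sigma$ with respect to $\mu$. Degrading $x$ as above gives
$I(x\cn y)\ge J(T(x))$, while $J(1)=I(y)$.

We use Frenkel's integral formula \cite{Frenkel}, in the form given in \cite{HT}.
For density operators with
$\operatorname{supp}\alpha\subseteq\operatorname{supp}\beta$, it states that
\[
 \tr\alpha(\ln\alpha-\ln\beta)=\int_1^\infty
 \Bigl(\frac{\tr(\alpha-\gamma\beta)_+}{\gamma}
      +\frac{\tr(\beta-\gamma\alpha)_+}{\gamma^2}\Bigr)d\gamma .
\]
Take $\alpha=\mu+\tau\sigma$ and $\beta=\mu$. Substitute $s=\gamma-1$ in the first
term and $s=1-1/\gamma$ in the second. Since $\sigma\le\mu$, and the involution
fixes $\mu$ and negates $\sigma$, we obtain
\[
 J(\tau)=\int_0^1 2\tr(\tau\sigma-s\mu)_+\,\iota''(s)\,ds,\qquad
 \iota(s)=1-h\Bigl(\frac{1-s}2\Bigr),
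\]
where $\iota''(s)=1/((1-s^2)\ln2)$. The function $2\tr(\sigma-s\mu)_+$ is convex
and Lipschitz in $s\ge0$ and vanishes for $s\ge1$. It therefore equals
$\int(t-s)_+\,d\nu(t)$ for a finite positive measure $\nu$ on $(0,1]$. As
$\iota(0)=\iota'(0)=0$, it follows that $J(\tau)=\int\iota(\tau t)\,d\nu(t)$.

The series $\iota(s)=\sum_{m\ge1}s^{2m}/(2m(2m-1)\ln2)$ has positive coefficients
summing to one. Both $\tau^{2m}$ and $t^{2m}$ are nonincreasing in $m$, so
Chebyshev's sum inequality gives $\iota(\tau t)\ge\iota(\tau)\iota(t)$. Hence
\begin{equation}
 I(x\cn y)\ge\iota(T(x))\,I(y).\label{eq:bsc}
\end{equation}
Now apply the bound on $I(y)$ in \eqref{eq:fano}.
\end{proof}

The inequality $I(x\cn y)\ge I(x)I(y)$ was conjectured for quantum messages in
\cite{HR}. We need only \eqref{eq:bsc}, which amounts to the case where $x$ is a
binary symmetric channel.

\begin{remark}[Duality]\label{rem:dual}
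The algebraic rules and Lemma~\ref{lem:list} are unchanged if the order is
reversed and one exchanges
\[
 \vn\leftrightarrow\cn,\qquad H\leftrightarrow I,\qquad F\leftrightarrow T,
 \qquad\zero\leftrightarrow\one .
\]
Any consequence of them therefore remains true after this exchange. This symmetry
reflects the channel duality of Renes \cite{Renes18}.
\end{remark}

We extend $H$ and the products linearly to formal differences. If $x\preceq x'$,
then $H((x'-x)\vn z)$ and $H((x'-x)\cn z)$ are nonnegative, and by
\eqref{eq:cons} they sum to $H(x'-x)$. Thus, for either product $*$ and every
message $z$,
\begin{equation}
 0\le H((x'-x)*z)\le H(x'-x).\label{eq:lip}
\end{equation}
This replaces the moment estimate of \cite[Proposition 9]{Kumar}.

\section{Constituent Potentials and Fixed Points}

For $\bm x=(x,x')$ and $\bm y=(y,y')$, put
$\langle\bm x,\bm y\rangle=jH(x\vn y)+kH(x'\vn y')$. The primitives are
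\begin{align*}
 \mathcal F_Z(\hat a,\hat b)&=H(\hat a^{\vn j}\vn\hat b^{\vn k}),\\
 \mathcal G_Z(a,b)&=jH(a)+kH(b)-\tfrac jkH(a^{\cn k})-H(c\cn b^{\cn k})+H(c),\\
 \mathcal F_X(\hat d,\hat e)&=\tfrac jkH(\hat d^{\vn k})+H(c\vn\hat e^{\vn k}),\\
 \mathcal G_X(d,e)&=jH(d)+kH(e)-H(d^{\cn j}\cn e^{\cn k}).
\end{align*}
On both sides $\mathcal F\ge0$ and $\mathcal G(\zero,\zero)=0$. The potential is
\[
 U(\bm x,\bm y)=\langle\bm x,\bm y\rangle-\mathcal G(\bm x)-\mathcal F(\bm y).
\]

Message dimensions grow with the iteration number, so DE need not have a limit
among messages. We instead regard an entire monotone trajectory as one object.

\begin{definition}[Arrays, fixed points and energy gap]
An \emph{array} is a family of messages $x=(x_i^\ell)_{i\ge1,\ell\ge0}$ that is
nondecreasing in $i$ and nonincreasing in $\ell$. Messages are constant arrays.
Products are taken termwise, and
\[
 H(x)=\lim_{i\to\infty}\lim_{\ell\to\infty}H(x_i^\ell),
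\]
with the same convention for $I,F,T$. Write $x\preceq y$ if there is an integer
$C\ge0$ with $x_i^{\ell+C}\preceq y_{i+C}^\ell$ for all $i,\ell$. Identify $x$
with $y$ if also $y\preceq x$.

A \emph{fixed point} consists of two pairs of arrays with $\bm y=g(\bm x)$ and
$\bm x=f(\bm y)$. It is \emph{successful} if $F$ vanishes on both components of
$\bm x$. The \emph{energy gap} $\Delta E$ is the infimum of $U$ over the other
fixed points.
\end{definition}

The limits exist by monotonicity. The constant $C$ can always be increased, so the
order is transitive and both products respect it. The functionals remain monotone,
because bounded shifts do not change the limits. Lemma~\ref{lem:list} passes to
the limit. Consequently that lemma and Remark~\ref{rem:dual} hold for arrays.

The next proof adapts the shift argument of \cite{Yedla,Kumar,Kasai}.

\begin{theorem}[Threshold saturation for quantum messages]\label{thm:sat}
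Consider either constituent, with any $2\le j<k$ and any channel message. If
$\Delta E>3k^2/w$, then the seeded recursion succeeds for every $L>w$.
\end{theorem}

\begin{proof}
Run the recursion on $\mathbb Z$ with seed $\{i\le0\}$, and extend the ring
recursion periodically. An update at $i\ge1$ reads only positions greater than
$-w$. By induction, the ring messages at those positions are no worse than the
half-line messages. It is enough to treat the half-line.

Induction also shows that $\bm x_i^\ell$ and $\bm y_i^\ell$ are nondecreasing in
$i$ and nonincreasing in $\ell$. For $i\ge1$ this gives
\[
 g(\bm x_{i-w}^\ell)\preceq\bm y_i^\ell\preceq g(\bm x_i^\ell),\qquad
 f(\bm y_i^\ell)\preceq\bm x_i^{\ell+1}\preceq f(\bm y_{i+w}^\ell).
\]
The trajectory is therefore a fixed point $(\bm x,\bm y)$. We show that
$U(\bm x,\bm y)\le3k^2/w$. The fixed point must then be successful, and spatial
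monotonicity gives success at each position.

Fix $\ell$ and omit it from the notation. Put
\[
 \nabla\bm x_i=\bar{\bm x}_i-\bar{\bm x}_{i-1}=\frac{\bm x_i-\bm x_{i-w}}w,
 \qquad
 \nabla\bm y_i=\bar{\bm y}_i-\bar{\bm y}_{i-1}=\frac{\bm y_{i+w-1}-\bm y_{i-1}}w .
\]
Let $\delta_i,\delta_i'$ be components of these differences. Since $w\delta_i'$
is a difference of two messages, \eqref{eq:lip} and telescoping give
\begin{equation}
 |H(\delta_i*\delta_i'*z)|\le\frac{H(\delta_i)}w,\qquad
 \sum_{i\ge1}H(\delta_i)\le1.\label{eq:second}
\end{equation}

Consider the entropy of a product with $m$ varying factors. Write its change from
$i-1$ to $i$ as $m$ terms, changing one factor at a time. In each term, move all
the other factors to position $i$ if the product occurs in $\mathcal F$, and to
position $i-1$ if it occurs in $\mathcal G$. This takes $\binom m2$ replacements,
each bounded by \eqref{eq:second}. Using \eqref{eq:cons} for $\mathcal G$, we get
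\begin{align*}
 \mathcal F(\bar{\bm y}_i)-\mathcal F(\bar{\bm y}_{i-1})
   &=\langle f(\bar{\bm y}_i),\nabla\bm y_i\rangle+\epsilon_i,\\
 \mathcal G(\bar{\bm x}_i)-\mathcal G(\bar{\bm x}_{i-1})
   &=\langle\nabla\bm x_i,\bm y_{i-1}\rangle+\epsilon_i',
\end{align*}
where, on either side,
\[
 \sum_{i\ge1}\bigl(|\epsilon_i|+|\epsilon_i'|\bigr)
 \le\frac1w\Bigl[\Bigl(1+\frac jk\Bigr)\binom k2+\binom{j+k}2\Bigr]
 \le\frac{3k^2}w .
\]

For $i\ge1$ we have $f(\bar{\bm y}_i)=\bm x_i^{\ell+1}\preceq\bm x_i^\ell$, and
the entropy differences between these pairs tend to zero with $\ell$. By
\eqref{eq:lip}, replacing $f(\bar{\bm y}_i)$ by $\bm x_i$ costs $o(1)$ as
$\ell\to\infty$. Set $P_i=\langle\bm x_i,\bm y_{i+w-1}\rangle$, which vanishes for
$i\le0$. Then
\[
 \langle\bm x_i,\nabla\bm y_i\rangle+\langle\nabla\bm x_i,\bm y_{i-1}\rangle
 =\frac{P_i-P_{i-w}}w .
\]
Sum over $1\le i\le n$. Since $\mathcal G(\bar{\bm x}_0)=0$ and
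$\mathcal F(\bar{\bm y}_0)\ge0$,
\[
 \frac1w\sum_{i=n-w+1}^nP_i-\mathcal G(\bar{\bm x}_n)-\mathcal F(\bar{\bm y}_n)
 \le\frac{3k^2}w+o(1).
\]
Each entropy on the left lies between its values with all messages taken at
position $n-w$ and at position $n+w$. Letting $\ell\to\infty$ and then
$n\to\infty$ turns the left side into $U(\bm x,\bm y)$.
\end{proof}

\section{Constituent Potential Positivity}

As in \cite{Kasai}, we classify MN fixed points at every channel, including those
beyond the threshold, and then dualize. At an intermediate fixed point of large
degree, variable messages are almost perfect and their check-node product is
almost useless. The product bound \eqref{eq:prod} keeps the remaining terms small
even after they are summed over the $j+k$ edges of a check.

\begin{theorem}[MN fixed points]\label{thm:mn}
Let $2\le j<k$ and $k\ge10^4$, and let $c$ be any message. Every fixed point of
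\eqref{eq:mn} satisfies one of the following.
\begin{enumerate}
\item[(i)] $F(\hat d)=F(\hat e)=F(d)=F(e)=0$ and $U_X=0$.
\item[(ii)] $T(\hat d)=T(\hat e)=0$ and $U_X=1-j/k-H(c)$.
\item[(iii)] $U_X\ge1/6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=d^{\cn j}\cn e^{\cn k}=d\cn\hat d=e\cn\hat e$. By definition,
\begin{equation}
 U_X=H(z)-j\bigl[H(d)-H(d\vn\hat d)\bigr]
         -k\bigl[H(e)-H(e\vn\hat e)\bigr]-\mathcal F_X .\label{eq:U}
\end{equation}
Let $\phi=\max\{F(\hat d),F(\hat e)\}$. If $\phi=0$, then \eqref{eq:mult} and
\eqref{eq:sub} show that every array occurring in \eqref{eq:U} has $F=0$. This
gives (i).

If $T(d)=0$, then $T(\hat d)=T(\hat e)=T(z)=0$, because $j\ge2$. Thus $H(z)=1$ and
$F(\hat d)=F(\hat e)=1$. By \eqref{eq:prod}, both brackets vanish and
$\mathcal F_X=j/k+H(c)$. This gives (ii).

Assume now that $\phi>0$ and $T(d)>0$. Put $p=(1-T(d))/2$ and $q=(1-T(e))/2$. The
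fixed-point equations give
\[
 T(d)\le(k-1)T(\hat d)=(k-1)T(d)^{j-1}T(e)^k .
\]
Dividing by $T(d)$ yields $1\le k\exp(-2(j-2)p-2kq)$. As $2p\le1$,
\[
 jp+kq\le\Lambda:=1+\tfrac12\ln k .
\]
We use concavity of $h$, the bound $h(s)\le s\log_2(\mathrm e/s)$, and
$\Lambda>2\mathrm e$ to obtain
\begin{equation}
 jh(p)+kh(q)\le(j+k)\,h\Bigl(\frac\Lambda{j+k}\Bigr)
 \le\Sigma:=\Lambda\log_2k .\label{eq:Sigma}
\end{equation}
At a fixed point $\mathcal F_X=\frac jkH(d\vn\hat d)+H(e\vn\hat e)$. Hence
\eqref{eq:fano} gives $\mathcal F_X\le\Sigma/k$.

Next set
\[
 \theta=1-\frac{2\ln k}{k-1},\qquad \eta=h\Bigl(\frac{\ln k}{k-1}\Bigr),
\]
so that $\theta^{k-1}\le k^{-2}$. By \eqref{eq:mult} and \eqref{eq:sub},
$\phi\le2k\phi^{k-1}$. If $\phi\le\theta$, this would give
$1\le2k\theta^{k-2}\le2/(k\theta)<1$. Therefore $F(z)\ge\phi>\theta$, and
$H(z)\ge1-\eta$ by \eqref{eq:fano}.

If $F(\hat d)>\theta$, the first bracket in \eqref{eq:U} is at most $\eta h(p)$ by
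\eqref{eq:prod}. Otherwise $2p\le F(d)\le\theta^{k-1}\le k^{-2}$, and the bracket
is at most $h(1/(2k^2))$. The same alternatives apply to $e$, with $q$ in place of
$p$. Together with \eqref{eq:Sigma}, they give
\begin{align*}
 1-U_X&\le\eta(1+\Sigma)+2k\,h\Bigl(\frac1{2k^2}\Bigr)+\frac\Sigma k\\
 &\le\frac{\ln k\,\log_2(0.3k)}{k-1}\,(1+\Sigma)
     +\frac{\log_2(2\mathrm ek^2)+\Sigma}k .
\end{align*}
Both terms decrease for $k\ge10^4$, since the logarithm of each numerator has
derivative less than $1/2$ with respect to $\ln k$. At $k=10^4$ we have
$\Sigma<74.5$, and the bound is less than $0.0107\cdot75.5+0.011<5/6$. This
proves (iii).
\end{proof}

The Z side requires no further estimate.

\begin{theorem}[Constituent energy gaps]\label{thm:gap}
Let $2\le j_Z<j_X<k$ and $k\ge10^4$. For all channel messages $c_Z,c_X$,
\[
 \Delta E_Z\ge\frac{j_Z}k-H(c_Z),\qquad
 \Delta E_X\ge\min\Bigl\{\frac16,\ 1-\frac{j_X}k-H(c_X)\Bigr\}.
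\]
\end{theorem}

\begin{proof}
The second bound follows from Theorem~\ref{thm:mn}. For the first, apply
Remark~\ref{rem:dual} to that theorem and rename $(d,e,\hat d,\hat e)$ as
$(\hat a,\hat b,a,b)$. The fixed-point equations of \eqref{eq:mn} become those of
\eqref{eq:ha}, and \eqref{eq:U} becomes
\begin{align*}
 U^*={}&I(\hat a^{\vn j}\vn\hat b^{\vn k})
   -j\bigl[I(\hat a)-I(\hat a\cn a)\bigr]-k\bigl[I(\hat b)-I(\hat b\cn b)\bigr]\\
   &-\tfrac jkI(a^{\cn k})-I(c\cn b^{\cn k}).
\end{align*}
By \eqref{eq:cons}, the brackets equal $H(a)-H(a\vn\hat a)$ and
$H(b)-H(b\vn\hat b)$. Substituting $I=1-H$ in the other terms gives
\[
 U_Z=U^*+\frac jk-H(c),
\]
which extends the HA--MN identity of \cite{Kasai}. The dual of case (ii) has
$F(a)=F(b)=0$ and is successful. The duals of cases (i) and (iii) have
$U^*\ge0$.
\end{proof}

\section{Seeded Convergence and Finite Codes}

\subsection{The Density-Evolution Thresholds}

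The coupling width in the next theorem depends on the channel only through an
entropy margin. In particular, it does not depend on the output dimension.

\begin{theorem}[Thresholds on all symmetric channels]\label{thm:de}
Let $2\le j_Z<j_X<k$, $k\ge10^4$, $0<\delta\le1/6$ and $L>w>3k^2/\delta$. The
seeded Z-side recursion succeeds for every message $c_Z$ with
$H(c_Z)\le j_Z/k-\delta$. The seeded X-side recursion succeeds for every message
$c_X$ with $H(c_X)\le1-j_X/k-\delta$.

Conversely, for any degrees and any $w<L$, success of the respective recursions
implies
\[
 H(c_Z)\le\frac{j_Z}k+\frac wL,\qquad H(c_X)\le1-\frac{j_X}k+\frac{2w}L .
\]
\end{theorem}

\begin{proof}
The first part combines Theorems~\ref{thm:sat} and~\ref{thm:gap}.

Suppose that a recursion succeeds. By Lemma~\ref{lem:tree}, each variable of its
nominal problem has expected conditional entropy $o(1)$ as $M\to\infty$. By
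subadditivity, the expected conditional entropy of all variables is $o(N)$. The
observations are conditionally independent, so their Holevo information is at
most the sum of the values $I$ of their messages. On the two sides this gives
\[
 N\le\frac{j_Z}kN+NI(c_Z)+wM+o(N),\qquad
 \Bigl(1+\frac{j_X}k\Bigr)N\le N+NI(c_X)+2wM+o(N).
\]
Divide by $N=LM$.
\end{proof}

\subsection{From Messages to Circuits}

Measurements for different bits overlap and need not commute. We make each error
probability polynomially small, so that the measurements can be applied one after
another. The amplification is Gallager's majority argument \cite{Gallager}; for
block error under quantum message passing, compare \cite{MPRP}. The
\emph{coherent form} of a projective measurement $\{\Pi^0,\Pi^1\}$ is the unitary
$\Pi^0\otimes\mathrm{id}+\Pi^1\otimes X$. Circuits may use arbitrary two-qubit
gates. For $j_Z\ge4$, let $r\ge3$ be the largest odd integer below $j_Z$, and put
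\[
 \beta=\frac{r+1}2,\qquad \kappa=\frac{\log(2kr)}{\log\beta}.
\]

\begin{lemma}[Bit measurements]\label{lem:bits}
Let $j_Z\ge4$. Fix $L,w$, and suppose that both seeded recursions succeed for the
messages \eqref{eq:avg}. Seed all rows and columns in $\mathcal S$, together with
a further set of nodes of expected size $(\log N)^{O(1)}$, specified in the proof.
For large $N$, each unknown bit $v$ in Definition~\ref{def:rows} then has a
projective measurement whose coherent form takes $O(\log^\kappa N)$ gates, and the
error probabilities satisfy $\E\sum_vP_v\le6N^{-3}$. The expectation is over the
matrices and the row states. The same conclusion holds, with the same seed, if
$\rho$ is replaced by a state whose two messages are no worse.
\end{lemma}

\begin{proof}
Choose $\ell_0$ so that every variable message at time $\ell_0$ has Helstrom error
at most $\eta_0=1/(128k^2)$. Let $\ell_1$ be the least integer with
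$\beta^{\ell_1}\ge4\log_2N$. Seed every node whose ball of radius
$2(\ell_0+\ell_1)$ is not a tree. Lemma~\ref{lem:tree} bounds the expected number
of these nodes. Seeded bits and the bits of appended rows can be read without
error.

Call the rows of $A_Z$ on the Z side, and all columns on the X side, \emph{exact
checks}. Their parities can be read without error. Each has degree at most $2k$,
and every variable has more than $r$ of them. Starting from an unseeded bit $v$,
select the first $r$ exact checks below each variable and all variables below
those checks, for $\ell_1$ generations. Estimate each variable of the last
generation by the Helstrom measurement on the $2\ell_0$ levels below it. Then work
upward. A check outputs its parity plus the estimates below it, and a variable
outputs the majority of its $r$ checks.

These measurements act on disjoint systems, so together they form a projective
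measurement. On the Z side it can be taken block diagonal in the classical
registers of \eqref{eq:cs}. Each Helstrom measurement has bounded size. Computing
the estimate, copying it and uncomputing takes
$O((2kr)^{\ell_1})=O(\log^\kappa N)$ gates.

Call a variable of the last generation \emph{bad} if its estimate is wrong. Call a
check bad if a variable directly below it is bad, and any other variable bad if at
least $\beta$ of its selected checks are bad. An error at $v$ makes $v$ bad. The
Helstrom errors are independent, since they involve disjoint sets of independent
bits and their observations. The probability that $v$ is bad is nondecreasing in
their probabilities. It can therefore only increase if the additional information
from seeding, or from a better state, is discarded.

With nominal observations and independent offsets, let $\eta_m$ bound the
probability of being bad $m$ generations above the last, in any section. We can
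take
\[
 \eta_{m+1}=(8k\eta_m)^\beta\ge2^r(2k\eta_m)^\beta .
\]
Since $\beta\ge2$, we have $64k^2\eta_{m+1}\le(64k^2\eta_m)^\beta$, and thus
$\eta_{\ell_1}\le2^{-\beta^{\ell_1}}\le N^{-4}$. Lemma~\ref{lem:tree} gives
$\E P_v\le2N^{-4}$. There are at most $3N$ original rows and columns.
\end{proof}

Now fix the matrices and the row states. Suppose that there are $Q$ input rows and
$K$ output rows. Purify each row state, and write the product of the purifications
as
\[
 \ket\Psi=\sum_{\bm z\in\mathbb F_2^Q}\ket{\bm z}_{\mathsf A}
          \ket{\psi_{\bm z}}_{\mathsf{BE}} .
\]
For $\bm t\in\mathbb F_2^Q$ and $\bm m\in\mathbb F_2^N$, define the possibly
unnormalized vector
\begin{equation}
 \ket{\omega_{\bm t,\bm m}}=2^{(Q-N)/2}\sum_{\bm u}(-1)^{\bm m\cdot\bm u}
 \ket{\Go\bm u}_{\mathsf Y}\ket{\psi_{\bm t+\Gi\bm u}}_{\mathsf{BE}} .
 \label{eq:code}
\end{equation}
It represents the received code state, entangled with a reference $\mathsf Y$.
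Consider a noiseless channel with maximally mixed input, $\lambda=1$, no seed, and
$\bm t,\bm m$ equal to zero. The nonzero vectors paired with basis states of
$\mathsf Y$ are then the uniform superpositions over cosets of $C_X^\perp$ in
$C_Z$. Other inputs reweight these superpositions.

The next lemma follows the amplitude-then-phase recovery of \cite{Devetak,RB}. A
tilde denotes the Hadamard basis, and $\ket\Phi$ denotes $K$ Bell pairs between
$\mathsf Y$ and an output register.

\begin{lemma}[Coherent recovery]\label{lem:coh}
Given the measurements of Lemma~\ref{lem:bits}, there are unitaries
$D_{\bm t,\bm m}$ on $\mathsf B$ and ancillas such that, for uniform
$\bm t,\bm m$,
\[
 \Bigl(\E\,\bigl\|D_{\bm t,\bm m}\ket{\omega_{\bm t,\bm m}}\ket0
   -\ket\Phi\ket{\tilde{\bm t}}\ket\Psi\ket0\bigr\|^2\Bigr)^{1/2}
 \le\sum_v\sqrt{2P_v}.
\]
Here the part $\mathsf A$ of $\ket\Psi$ is an ancilla register. Each unitary uses
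every coherent measurement once and $O(kN)$ other gates.
\end{lemma}

\begin{proof}
All errors are measured in the root-mean-square norm of the statement. For any
vectors $\chi_{\bm t,\bm u}$, averaging over $\bm m$ gives
\[
 \E\,\Bigl\|2^{(Q-N)/2}\sum_{\bm u}(-1)^{\bm m\cdot\bm u}
      \ket{\Go\bm u}\chi_{\bm t,\bm u}\Bigr\|^2
 =2^{-N}\sum_{\bm t,\bm u}\|\chi_{\bm t,\bm u}\|^2 .
\]
In the Z-side problem, when the classical registers read $\bm t$, the remaining
unnormalized state is $\psi_{\bm t+\Gi\bm u}$. Apply the block $\bm t$ of the
coherent measurement for $v$. The result differs from writing $u_v$ correctly by
\[
 \Pi_{v,\bm t}^{1+u_v}\ket{\psi_{\bm t+\Gi\bm u}}
 \otimes\bigl(\ket{1+u_v}-\ket{u_v}\bigr).
\]
By the preceding identity this error has norm $\sqrt{2P_v}$, also when earlier
bits have been written correctly. Unitarity and the triangle inequality show that
all of $\bm u$ can be written with error at most the sum of these terms.

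Continue from the ideal state. Remove the phase $(-1)^{\bm m\cdot\bm u}$, compute
$\bm z=\bm t+\Gi\bm u$ into a new register $\mathsf A$, and apply Hadamard gates
to the register holding $\bm u$. Expand $\mathsf Y$ in the Hadamard basis and use
\[
 \ket{\bm z}\ket{\psi_{\bm z}}
 =2^{-Q}\sum_{\bm\xi}(-1)^{\bm\xi\cdot\bm z}Z_{\mathsf A}^{\bm\xi}\ket\Psi .
\]
The state is then
\[
 2^{-(Q+K)/2}\sum_{\bm\xi,\bm\zeta}(-1)^{\bm\xi\cdot\bm t}
 \ket{\tilde{\bm\zeta}}_{\mathsf Y}\,
 \ket{\Gi^T\bm\xi+\Go^T\bm\zeta}\,Z_{\mathsf A}^{\bm\xi}\ket\Psi .
\]
The decoder now holds exactly the data of the X-side problem. Terms with different
$\bm\zeta$ are orthogonal, and so are terms with different $\bm\xi$ after
averaging over $\bm t$. The same argument therefore writes $(\bm\xi,\bm\zeta)$ at
a cost of $\sqrt{2P_v}$ per bit. Use these registers to undo $Z^{\bm\xi}$ and to
erase the syndrome. The register holding $\bm\xi$ is left in
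$\ket{\tilde{\bm t}}$. Hadamard gates on the register holding $\bm\zeta$ produce
$\ket\Phi$.
\end{proof}

Apart from $\ket\Phi$, the decoder leaves a known product state. The decoder for
the noiseless channel can therefore be run backward as an encoder. Preparing
weighted code states by means of a decoder is an idea of Regev \cite{Regev}, also
used in \cite{DQI}.

\begin{proposition}[Unassisted finite codes]\label{prop:finite}
Let $4\le j_Z<j_X<k$ and $k\ge10^4$. Let $\rho$ come from a qubit-input channel
$\mathcal N$ and an input state, and suppose that
\[
 H(\bar c_Z)<j_Z/k,\qquad H(\bar c_X)<1-j_X/k .
\]
For every $R<\Rd/\lambda$ there is a sequence of codes that send at least $Rn$
qubits in $n\to\infty$ uses of $\mathcal N$, with entanglement fidelity
$1-O(n^{-2})$. They use no shared entanglement and no classical communication.
Encoding and decoding take $O(n\log^\kappa n)$ gates. An auxiliary code for the
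seed occupies an arbitrarily small fraction of the channel uses. The constants
depend on all the fixed parameters.
\end{proposition}

\begin{proof}
By \eqref{eq:sum}, the hypotheses give $\lambda\Ic>\Rd>0$.

We first describe the auxiliary code. Since $\Ic>0$, the quantum coding theorem
\cite{Devetak,Watrous} turns a bounded number of uses of $\mathcal N$ into a qubit
channel $\mathrm{id}+\Gamma$, with $\|\Gamma\|_\diamond\le\epsilon_0$ for any
prescribed $\epsilon_0>0$. By \cite{WLZH}, there is a family of quantum codes of
constant rate that correct errors on a constant fraction $\alpha$ of their $n_1$
qubits and are encoded, decoded and unencoded with $O(n_1)$ gates. Expand
$(\mathrm{id}+\Gamma)^{\otimes n_1}$. A term with between $1$ and $\alpha n_1$
factors $\Gamma$ is an alternating sum of correctable channels, so it vanishes
after decoding. The diamond-norm error is at most
$2^{n_1}\epsilon_0^{\alpha n_1}$, which is exponentially small for small
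$\epsilon_0$. Thus, along an unbounded sequence of section sizes, $4wM$ qubits can
be sent in $CwM$ channel uses with error $2^{-\Omega(M)}$ and $O(M)$ gates. The
constant $C$ depends only on $\mathcal N$.

Choose $w$ by Theorem~\ref{thm:de} and fix $L>w$. Let $\rho^0$ be the purified
input before $\mathcal N$ acts. Its messages are no worse than those of $\rho$. By
Lemma~\ref{lem:bits}, Markov's inequality and the law of large numbers, for large
$M$ some realization has the following properties. There are $\lambda N+o(N)$ rows
assigned $\rho$ before seeding, at most $wM$ nodes outside $\mathcal S$ are
seeded, and $\sum_vP_v=O(N^{-3})$ for both $\rho$ and $\rho^0$. This realization
has at most $4wM$ Bell rows, and $K\ge\Rd N-2wM$.

By Cauchy--Schwarz, $\sum_v\sqrt{2P_v}=O(1/N)$ for both states. Mark the objects
belonging to $\rho^0$ with a superscript $0$. Lemma~\ref{lem:coh} gives one pair
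$(\bm t,\bm m)$ for which
\[
 D^0\ket{\omega^0}\ket0\approx\ket\Phi\ket{\tilde{\bm t}}\ket{\Psi^0}\ket0,
 \qquad
 D\ket\omega\ket0\approx\ket\Phi\ket{\tilde{\bm t}}\ket\Psi\ket0,
\]
both with norm error $O(1/N)$.

The state $\ket{\Psi^0}$ is a product of one- and two-qubit states and involves no
environment. The encoder places the data in the output register, prepares
$\ket{\tilde{\bm t}}\ket{\Psi^0}\ket0$, and applies $(D^0)^\dagger$. If the data
are maximally entangled with $\mathsf Y$, the result is within $O(1/N)$ of
$\ket{\omega^0}\ket0$. The encoder sends the systems $\mathsf B$ of the rows
carrying $\rho^0$ through $\mathcal N$, and those of the Bell rows through the
auxiliary code.

If the auxiliary code were perfect, the isometric extension of this transmission
would map $\ket{\omega^0}$ to $\ket\omega$, by \eqref{eq:code}. Applying $D$ would
then recover $\ket\Phi$ with norm error $O(1/N)$, and hence with infidelity
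$O(N^{-2})$. The auxiliary code adds an exponentially small error. Both circuits
have $O(N\log^\kappa N)$ gates, $n=\Theta(N)$, and
\[
 \frac Kn\ge\frac{\Rd-2w/L}{\lambda+Cw/L}-o(1).
\]
Take $L$ large.
\end{proof}

\subsection{X/Z Equal-Rate Families}

We apply the proposition to the equal-rate triples $(j,j+1,2j+1)$ of \cite{Kasai}.
The rows carrying $\ket0$ and $\ket+$ absorb any imbalance between amplitude and
phase noise.

\begin{theorem}[Coherent information at fixed degrees]\label{thm:main}
Fix $j\ge5000$ and $(j_Z,j_X,k)=(j,j+1,2j+1)$. Suppose that a qubit-input channel
has coherent information $\Ic>2/k$ at some input state. Then the codes of
Proposition~\ref{prop:finite} with these degrees achieve every rate $R<\Ic$, with
entanglement fidelity $1-O(n^{-2})$ and $O(n\log^3n)$ encoding and decoding gates.
The constants depend on $k$, the channel, the input state and $R$.
\end{theorem}

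\begin{proof}
Choose $R'$ with $\max\{R,2/k\}<R'<\Ic$, and put $\lambda=1/(kR')<1/2$. Since
$\lambda|H(c_Z(\rho))-H(c_X(\rho))|\le1-\lambda$, we can split
$1-\lambda=\lambda_0+\lambda_+$ so that $H(\bar c_Z)=H(\bar c_X)$. By
\eqref{eq:sum}, the common value is
\[
 \frac{1-\lambda\Ic}2<\frac{1-1/k}2=\frac{j_Z}k=1-\frac{j_X}k .
\]
Proposition~\ref{prop:finite} applies, and $\Rd/\lambda=R'>R$. Finally $r\ge j-2$
gives $2kr\le5r^2<\beta^3$, so $\kappa<3$.
\end{proof}

For example, the triple $(5000,5001,10001)$ serves every qubit-input channel with
$\Ic\ge2\cdot10^{-4}$.

\begin{remark}[Amplitude damping]
For damping probability $\gamma<1/2$, the quantum capacity is positive and equals
the maximum one-letter coherent information \cite{GF},
\[
 \max_{0\le p\le1}\bigl[h((1-\gamma)p)-h(\gamma p)\bigr].
\]
For $\gamma\ge1/2$ it is zero. Theorem~\ref{thm:main} therefore achieves the
capacity with degrees that depend only on $\gamma$. For this channel the states of
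$c_Z$ commute, and $c_X$ is a convex combination of $\one$ and a pure-state
message. The Z-side recursion is thus that of classical BP, and the X-side
recursion is that of BPQM \cite{Renes17,PR}.
\end{remark}

\section{Conclusion and Future Work}

For $k\ge10^4$, the thresholds $j_Z/k$ and $1-j_X/k$ of the coupled MN/HA ensemble
hold on all symmetric binary-input channels with quantum outputs, and they are
optimal. With puncturing, shortening, input shaping and an auxiliary code for the
seed, fixed degrees achieve the one-letter coherent information of any qubit-input
channel for which it exceeds $2/k$.

The bound $k\ge10^4$ enters only through Theorem~\ref{thm:mn} and has not been
optimized. We do not know whether the triple $(4,8,12)$ of \cite{Kasai} has the
same thresholds for quantum messages. By Theorem~\ref{thm:sat}, positivity of its
two energy gaps would suffice. A second question concerns the Helstrom
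measurements in Lemma~\ref{lem:bits}, whose size grows as the gap closes. It would
be useful to replace them, for general mixed outputs, by message passing with
small quantum registers.

\end{document}
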